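\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{An Elementary Analysis of Kernel-based Methods\\ Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, a predictor is trained on one input distribution and evaluated on another. Feng, He, Wang, Wang and Zhang (2023) proved high-probability convergence rates in this setting for kernel methods with a general convex Lipschitz loss. Their proofs rely on symmetrization, the Ledoux--Talagrand contraction theorem and Talagrand's concentration inequality. We prove all three of their main theorems by one short argument that quotes no result from empirical process theory. A comparison of expectations with an arbitrary offset already gives an exponential tail bound, if the offset is made to jump at the origin. Localizing to a sublevel set of the regularized risk then gives the $\mathcal{L}^2$-error and the excess risk together. The constants are explicit, and a slightly lower truncation level removes one logarithmic factor from the rate of the weighted estimator.
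\end{abstract}

\section{Introduction}

In many learning problems the source and target data share the conditional law of the response but have different input distributions. This is known as covariate shift \citep{shimodaira2000}. Its severity is commonly measured by the importance ratio, the quotient of the two input densities. Weighting the sample by this ratio removes the bias of the empirical risk. An unbounded ratio also inflates the variance, so the weights are usually truncated.

\citet{feng2023} analyze this problem in a reproducing kernel Hilbert space (RKHS), for a family of losses that covers mean regression, quantile regression and classification. They prove three theorems. Two concern the unweighted estimator, when the ratio is uniformly bounded and when it has a bounded second moment. The third gives a sharp rate for the truncated importance ratio weighted (TIRW) estimator in the second case. The present paper gives a simpler proof of these theorems, with the same estimators, critical inequalities and truncation level.

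\textbf{Our contributions.} Like the original, our proof localizes the estimator and then bounds a supremum. Both steps become shorter.

For the supremum, Feng et al.\ bound its mean by symmetrization and contraction, estimate an envelope and a variance, and apply Talagrand's inequality in the form due to \citet{bousquet2002}. The bounded differences inequality is not a direct substitute, since the weights may be of order $\sqrt n$. We never compare the supremum with its mean. A three-line calculation replaces one observation by a signed linear term in the presence of an arbitrary offset. An offset that is constant away from the origin then reduces the tail of the supremum to an exponential moment of a sum of independent vectors (Lemma~\ref{lem:tail}).

For the localization, Feng et al.\ intersect two balls, treat the two parts of the boundary separately, and bound the excess risk afterwards. We use one sublevel set of the regularized risk, and membership in it implies both error bounds. The same lemma covers the weighted and unweighted estimators (Lemma~\ref{lem:local}), so each theorem follows in a few lines.

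\textbf{Related work.} We describe the closest results and the sources of the ideas used below.

\textbf{Covariate shift adaptation.} For the squared loss, \citet{ma2023} obtain near-optimal rates under both conditions on the ratio, with the truncation level later adopted by \citet{feng2023}. \citet{gogolashvili2023} study more general weights, and \citet{liu2026} treat estimated unbounded ratios, again for the squared loss. We know of no earlier simplification of the proof for general losses.

\textbf{Localization and comparison inequalities.} Following the segment from the truth to a convex M-estimator is a standard device \citep{vandegeer2002}, which Feng et al.\ also use. Localization by sublevel sets of a regularized risk appears in \citet{sridharan2008}; see also \citet{bach2024}. Enclosing the local class in an ellipsoid goes back to \citet{mendelson2002}, and we keep this step of the original proof.

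Our replacement step adapts the usual proof of the contraction principle \citep[Theorem 4.12]{ledoux1991}, in its form with an offset \citep{meir2003,maurer2016}, so that it also performs the symmetrization. Tail bounds are deduced from expected positive parts in \citet{panchenko2003}. \citet[Appendix E]{lei2023} prove a closely related contraction inequality for convex functions of the supremum over a class containing zero. The hyperbolic cosine is a classical tool for vector sums \citep{pinelis1994}. Lemma~\ref{lem:tail} could be assembled from such known inequalities, and what we contribute is its short direct proof.

\textbf{Notation.} We write $z_+=\max\{z,0\}$. Norms and inner products without a subscript are those of $\ell^2$. Throughout, $n\ge2$.

\section{Problem formulation}

\subsection{Learning with a convex Lipschitz loss}

Let $\HK$ be the RKHS of a continuous kernel $K$ on a compact set $\mathcal X\subset\mathbb R^p$. As in \citet{feng2023}, the minimizer $f^*$ of the target risk belongs to $\HK$ and is normalized by $\|f^*\|_K=1$. Our analysis takes place in the ball
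\[
\cF=\{f\in\HK:\|f\|_K\le\sqrt2\}.
\]
For each $y$, the loss $L(y,\cdot)$ is nonnegative and convex on $\mathbb R$. It is $c_L$-Lipschitz on an interval $[-V,V]$ that contains the values of the functions in $\cF$. Feng et al.\ work in the larger ball $\|f-f^*\|_K\le3$.

\subsection{Errors under the source and target distributions}

The source law $P_S$ and the target law $P_T$ of $(\bx,y)$ have the same conditional distribution of $y$ given $\bx$. For $I\in\{S,T\}$, let $E_I$ denote expectation under $P_I$, and put
\[
\|g\|_I^2=E_I[g(\bx)^2],\qquad
\ell_f(\bx,y)=L(y,f(\bx))-L(y,f^*(\bx)),\qquad
\Delta_I(f)=E_I[\ell_f].
\]
The quantities to be bounded are the $\mathcal L^2$-error $\|f-f^*\|_T^2$ and the excess risk $\Delta_T(f)$.

\subsection{Kernel-based estimation and importance ratio correction}

Let $\phi(\bx)$ be the ratio of the target input density to the source input density, so that $E_T[\,\cdot\,]=E_S[\phi\,\cdot\,]$. The two cases of interest are
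\[
\text{(i)}\ \ \sup_{\bx}\phi(\bx)\le\alpha,\qquad\qquad
\text{(ii)}\ \ E_S[\phi^2]\le\beta^2,
\]
where $\alpha,\beta\ge1$. Given an i.i.d.\ sample $\{(\bx_i,y_i)\}_{i=1}^n$ from $P_S$, a weight function $w\ge0$ and $\lambda>0$, define
\begin{equation}\label{eq:est}
\widehat f_w=\argmin_{f\in\HK}\ \frac1n\sum_{i=1}^n w(\bx_i)L(y_i,f(\bx_i))+\lambda\|f\|_K^2 .
\end{equation}
The unweighted estimator $\widehat f$ corresponds to $w\equiv1$. The TIRW estimator $\widehat f^\phi$ corresponds to $w=\min\{\phi,\gamma_n\}$.

\section{Main results}

As in \citet{feng2023}, the kernel has a Mercer expansion $K(\bx,\bx')=\sum_j\mu_j\psi_j(\bx)\psi_j(\bx')$ on $\mathcal X$, where the $\psi_j$ are orthonormal under the target distribution. We list only the positive eigenvalues. Every $g\in\HK$ can be written as $g=\sum_jg_j\psi_j$, with $\|g\|_T^2=\sum_jg_j^2$ and $\|g\|_K^2=\sum_jg_j^2/\mu_j$. The kernel complexity function is
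\[
R(\delta)=\Big(\frac1n\sum_j\min\{\delta^2,\mu_j\}\Big)^{1/2}.
\]
We use the two assumptions of that paper, and need the second only on $\cF$.

\medskip
\noindent\textbf{Assumption 1}: $K(\bx,\bx)\le\kappa$ and $|\psi_j(\bx)|\le1$ for all $\bx\in\mathcal X$ and all $j$.

\medskip
\noindent\textbf{Assumption 2}: There are $c_0>0$ and $u\in(0,\infty]$ such that, for $I\in\{S,T\}$, we have $\Delta_I(f)\ge c_0\|f-f^*\|_I^2$ whenever $f\in\cF$ and $\|f-f^*\|_I\le u$.

\medskip
Fix any exponent $c>0$ and any constant $C\ge6(2c+7)c_L$. The constant in the original proof also depends on the exponent and on $c_L$. Write
\[
r=(2c_0^{-1}\lambda)^{1/2}.
\]
The theorems are numbered as in \citet{feng2023}.

\begin{rem}\label{rem:u}
Assumption 2 is local, so the radii at which it is applied must be at most $u$. Feng et al.\ leave this implicit and apply it at radii larger than ours. We record the condition in the statements. It can always be removed by decreasing $c_0$, because Assumption 2 for $(c_0,u)$ implies Assumption 2 for $(c_0\min\{1,u/(3\sqrt\kappa)\},\infty)$. With neither the condition nor the smaller constant, the bounds can fail. Section~\ref{sec:u} proves both facts.
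\end{rem}

\subsection{Convergence rate for the uniformly bounded case}

\begin{thm}\label{thm:1}
Suppose that Assumptions 1--2 and (i) hold. Let $\delta_n>0$ satisfy $C\sqrt{\log n}\,R(\sqrt\alpha\,\delta_n)\le c_0\delta_n^2/2$, and let $\lambda>c_0\delta_n^2/4$ with $r\le u$. Then, with probability at least $1-n^{-c}$,
\[
\|\widehat f-f^*\|_T^2\le\alpha r^2,\qquad \Delta_T(\widehat f)\le c_L\sqrt\alpha\,r .
\]
\end{thm}

\subsection{Convergence rate for the second moment bounded case}

Without weights, the moment condition gives a slower rate.

\begin{thm}\label{thm:2}
Suppose that Assumptions 1--2 and (ii) hold, and put $\nu(\delta)=(c_0^{-1}c_L\beta\delta)^{1/2}$. Let $\delta_n>0$ satisfy $C\sqrt{\log n}\,R(\nu(\delta_n))\le c_0\delta_n^2/2$, and let $\lambda>c_0\delta_n^2/4$ with $\max\{r,\nu(r)\}\le u$. Then, with probability at least $1-n^{-c}$,
\[
\|\widehat f-f^*\|_T^2\le c_0^{-1}c_L\beta r,\qquad \Delta_T(\widehat f)\le c_L\beta r .
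\]
\end{thm}

Truncated weights restore the fast rate.

\begin{thm}\label{thm:3}
Suppose that Assumptions 1--2 and (ii) hold, and set $\gamma_n=\beta\sqrt n$. Let $\delta_n>0$ satisfy $C\beta(\log n)R(\delta_n)\le c_0\delta_n^2/2$, and let $\lambda>c_0\delta_n^2/4$ with $r\le u$. Then, with probability at least $1-n^{-c}$,
\[
\|\widehat f^\phi-f^*\|_T^2\le r^2,\qquad \Delta_T(\widehat f^\phi)\le2\lambda .
\]
\end{thm}

A lower truncation level improves the logarithmic factor.

\begin{cor}\label{cor:1}
If $\gamma_n=\beta\sqrt{n/\log n}$, then Theorem~\ref{thm:3} holds with the weaker requirement $C\beta\sqrt{\log n}\,R(\delta_n)\le c_0\delta_n^2/2$. In particular, for a kernel of rank $D$, its conclusion holds for every $\lambda>C^2\beta^2D\log n/(c_0n)$ with $r\le u$.
\end{cor}

The resulting rate is $\beta^2D\log n/n$, compared with $\beta^2D\log^2n/n$ in Corollary 2 of \citet{feng2023}. Table~\ref{tab} shows that each of our bounds implies the original one. The rates that Feng et al.\ derive from their theorems for particular kernels therefore follow as well.

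\begin{table}[ht]
\centering
\caption{Bounds under the same critical inequalities, with $r^2=2c_0^{-1}\lambda$.}\label{tab}
\smallskip
\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\mathcal L^2$-error}&\multicolumn{2}{c}{Excess risk}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
&Feng et al.&This paper&Feng et al.&This paper\\
\midrule
Theorem 1&$\alpha(\delta_n^2+r^2)$&$\alpha r^2$&$c_L\alpha(\delta_n^2+r^2)^{1/2}$&$c_L\sqrt\alpha\,r$\\[2pt]
Theorem 2&$c_0^{-1}c_L\beta(\delta_n^2+r^2)^{1/2}$&$c_0^{-1}c_L\beta r$&$c_L\beta(\delta_n^2+r^2)^{1/2}$&$c_L\beta r$\\[2pt]
Theorem 3&$\delta_n^2+r^2$&$r^2$&$c_0\delta_n^2/2+2\lambda$&$2\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The rates of \citet{feng2023} follow from an elementary comparison of expectations and a convexity argument. The proof also explains the truncation level: at $\gamma_n=\beta\sqrt n$, the normalized weights $w(\bx_i)/\gamma_n$ are at most one and their squares have total mean at most one, which keeps the relevant exponential moment bounded. Like the original analysis, ours assumes that the importance ratio used for weighting is known and that the eigenfunctions are uniformly bounded.

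\appendix

\section{Technical proofs}

Section~\ref{sec:p3} proves two lemmas and deduces Theorem~\ref{thm:3}. Sections~\ref{sec:p2}--\ref{sec:pc} obtain the other results from the same lemmas. Section~\ref{sec:u} justifies Remark~\ref{rem:u}.

\subsection{Proof of Theorem \ref{thm:3}}\label{sec:p3}

The first lemma is the only tail bound that we need.

\begin{lem}\label{lem:tail}
Let $\Theta$ be a subset of the unit ball of $\ell^2$ with $0\in\Theta$. Let $v$ be a bounded random vector in $\ell^2$, and let $h$ be a random real function on $\Theta$ such that
\[
h(0)=0,\qquad |h(\theta)-h(\theta')|\le|\langle v,\theta-\theta'\rangle|\quad\text{for all }\theta,\theta'\in\Theta.
\]
Put $\bar h(\theta)=Eh(\theta)$, and let $(h_i,v_i)$, $1\le i\le n$, be independent copies of $(h,v)$. Then, for every $s>0$,
\[
P\Big(\sup_{\theta\in\Theta}\sum_{i=1}^n(\bar h-h_i)(\theta)>2s\Big)\le2e^{-s}\big(E\cosh\|v\|\big)^n .
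\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:tail}.}
The sum is continuous in $\theta$ and $\Theta$ is separable, so by monotone convergence we may assume that $\Theta$ is finite. Let $\sigma,\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else, and put $W=\sum_i\sigma_iv_i$.

Fix any function $A:\Theta\to\mathbb R$. Let $\xi$ be the first maximizer of $A+\bar h-h$ in some fixed ordering of $\Theta$. Let $\xi'$ be a copy of $\xi$ that is independent of $(h,v)$. Then $EA(\xi)=EA(\xi')$ and $E\bar h(\xi)=Eh(\xi')$, so
\begin{equation}\label{eq:one}
\begin{aligned}
E\max_\Theta\,(A+\bar h-h)
&=E\Big[\tfrac12A(\xi)+\tfrac12A(\xi')+h(\xi')-h(\xi)\Big]\\
&\le\tfrac12E\Big[A(\xi)+A(\xi')+2|\langle v,\xi-\xi'\rangle|\Big]\\
&\le E\max_\Theta\,\big(A+2\sigma\langle v,\cdot\rangle\big).
\end{aligned}
\end{equation}
The last step holds because the bracket equals $A+2\langle v,\cdot\rangle$ at one of the points $\xi,\xi'$ plus $A-2\langle v,\cdot\rangle$ at the other. Apply \eqref{eq:one} for $i=1,\dots,n$ in turn, each time conditioning on the other summands and absorbing them into $A$. This gives
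\begin{equation}\label{eq:all}
E\max_\Theta\Big(A+\sum_{i=1}^n(\bar h-h_i)\Big)\le E\max_\Theta\big(A+2\langle W,\cdot\rangle\big).
\end{equation}

Now choose
\[
A(0)=0,\qquad A(\theta)=2-2s\quad\text{for }\theta\ne0 .
\]
The maximum on the left of \eqref{eq:all} is always nonnegative, as $\theta=0$ shows, and it exceeds $2$ on the event in the lemma. The maximum on the right is at most $2(1-s+\|W\|)_+$. Since $(1+z)_+\le e^z$, the event has probability at most
\[
E(1-s+\|W\|)_+\le e^{-s}Ee^{\|W\|}\le2e^{-s}E\cosh\|W\| .
\]

Finally, fix the $v_i$ and expand $\|W\|^{2k}=(\sum_{i,j}\sigma_i\sigma_j\langle v_i,v_j\rangle)^k$. Every product of signs has mean $0$ or $1$. The mean over the signs therefore cannot decrease when each $\langle v_i,v_j\rangle$ is replaced by $\|v_i\|\|v_j\|$. Summing the power series of $\cosh$ gives
\[
E_\sigma\cosh\|W\|\le E_\sigma\cosh\Big(\sum_i\sigma_i\|v_i\|\Big)=\prod_i\cosh\|v_i\| .
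\]
Taking expectations over the independent $v_i$ proves the lemma.\hfill$\blacksquare$

\medskip
We next record what convexity adds to Assumption 2. For $f\in\cF$ and $d=\|f-f^*\|_I$,
\begin{equation}\label{eq:growth}
\Delta_I(f)\ge c_0\,d\min\{d,u\}.
\end{equation}
Indeed, if $d>u$, then $c_0u^2\le\Delta_I(f^*+\frac ud(f-f^*))\le\frac ud\Delta_I(f)$. In particular $\Delta_I\ge0$ on $\cF$, and for $f\in\cF$ and $0<\rho\le u$,
\begin{equation}\label{eq:radius}
\Delta_I(f)\le c_0\rho^2\quad\Longrightarrow\quad\|f-f^*\|_I\le\rho .
\end{equation}

The second lemma places the estimator in the sublevel set
\[
\cB_I=\{f\in\cF:\ \Delta_I(f)+\lambda\|f\|_K^2\le2\lambda\}.
\]
To treat both estimators together, put $(\phi_T,\beta_T)=(\phi,\beta)$ in case (ii), and $(\phi_S,\beta_S)=(1,1)$. Then $\Delta_I(f)=E_S[\phi_I\ell_f]$ and $E_S[\phi_I^2]\le\beta_I^2$.

\begin{lem}\label{lem:local}
Let Assumptions 1--2 hold, let $I\in\{S,T\}$ and let $a,t,\delta>0$. Put $w=\min\{\phi_I,\gamma\}$ with $\gamma=\beta_I\sqrt n/a$. Suppose that $\|f-f^*\|_T\le\delta$ for all $f\in\cB_I$, and that
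\begin{equation}\label{eq:cond}
3c_L\beta_I\,(2t/a+3a)\,R(\delta)<\lambda .
\end{equation}
Then $\widehat f_w\in\cB_I$ with probability at least $1-2e^{-t}$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:local}.}
Write $\widehat\Delta(f)=\frac1n\sum_iw(\bx_i)\ell_f(\bx_i,y_i)$. The function $\Delta_I+\lambda\|\cdot\|_K^2$ is continuous on $\cF$. It equals $\lambda$ at $f^*$ and is at least $2\lambda$ on the boundary of $\cF$. Hence, if $\widehat f_w\notin\cB_I$, it equals $2\lambda$ at some $f\in\cB_I$ on the segment from $f^*$ to $\widehat f_w$. By \eqref{eq:est}, the convex function $\widehat\Delta+\lambda\|\cdot\|_K^2$ is at most $\lambda$ at both ends of this segment, and therefore at $f$. Subtracting gives $\Delta_I(f)-\widehat\Delta(f)\ge\lambda$. It thus suffices to show that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:goal}
\sup_{f\in\cB_I}\big(\Delta_I(f)-\widehat\Delta(f)\big)<\lambda .
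\end{equation}

Let $m_j=\min\{\delta^2,\mu_j\}$ and $b=3\sqrt n\,R(\delta)$. For $f\in\cB_I$ with $f-f^*=\sum_jg_j\psi_j$, define
\[
\theta_f=\Big(\frac{g_j}{3\sqrt{m_j}}\Big)_j,\qquad
\Psi(\bx)=\big(3\sqrt{m_j}\,\psi_j(\bx)\big)_j ,
\]
so that $f(\bx)-f^*(\bx)=\langle\Psi(\bx),\theta_f\rangle$. We have $\|\theta_f\|\le1$, because
\[
9\|\theta_f\|^2\le\delta^{-2}\|f-f^*\|_T^2+\|f-f^*\|_K^2\le1+(1+\sqrt2)^2<9 .
\]
Assumption 1 gives $\|\Psi(\bx)\|\le b$, and hence $|\ell_f|\le c_Lb$.

Since the loss is Lipschitz, Lemma~\ref{lem:tail} applies to $\Theta=\{\theta_f:f\in\cB_I\}$ with $(\bx,y)\sim P_S$ and
\[
h(\theta_f)=\frac{w(\bx)\ell_f(\bx,y)}{\gamma c_Lb},\qquad v=\frac{w(\bx)\Psi(\bx)}{\gamma b}.
\]
Here $\|v\|\le w(\bx)/\gamma\le1$. As $\cosh z\le1+z^2$ on $[0,1]$, we get $(E\cosh\|v\|)^n\le(1+\beta_I^2/\gamma^2)^n\le e^{a^2}$. Take $s=t+a^2$. With probability at least $1-2e^{-t}$, every $f\in\cB_I$ then satisfies
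\[
E_S[w\ell_f]-\widehat\Delta(f)\le\frac{2(t+a^2)\gamma c_Lb}{n}=3c_L\beta_I(2t/a+2a)R(\delta).
\]
Moreover $0\le\phi_I-w\le\phi_I^2/\gamma$, so
\[
\Delta_I(f)-E_S[w\ell_f]=E_S[(\phi_I-w)\ell_f]\le\frac{c_Lb\,\beta_I^2}{\gamma}=3c_L\beta_I\,a\,R(\delta).
\]
Adding these two bounds and using \eqref{eq:cond} proves \eqref{eq:goal}.\hfill$\blacksquare$

\medskip
It remains to choose the parameters. From now on $t=(c+1)\log n$, so that $2e^{-t}\le n^{-c}$. Since $C\ge6(2c+7)c_L$ and $3<5\log2$,
\begin{equation}\label{eq:const}
3c_L(2t/a+3a)<
\begin{cases}
\frac12C\log n,&a=1,\\[2pt]
\frac12C\sqrt{\log n},&a=\sqrt{\log n}.
\end{cases}
\end{equation}
Each critical inequality in Section 3 has the form $M(\delta_n)\le c_0\delta_n^2/2$. In every case $M(\delta)$ is nondecreasing and $M(\delta)/\delta^2$ is nonincreasing, because $R(\delta)$ is nondecreasing and $R(\delta)/\delta$ is nonincreasing. The hypothesis $\lambda>c_0\delta_n^2/4$ says that $\sqrt2\,r>\delta_n$. Therefore
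\begin{equation}\label{eq:crit}
M(r)\le M(\sqrt2\,r)\le c_0r^2=2\lambda .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:3}.}
Every $f\in\cB_T$ satisfies $\Delta_T(f)\le2\lambda=c_0r^2$, and so $\|f-f^*\|_T\le r$ by \eqref{eq:radius}. These are the two claimed bounds. Apply Lemma~\ref{lem:local} with $I=T$, $a=1$ and $\delta=r$, so that $\widehat f_w=\widehat f^\phi$. Condition \eqref{eq:cond} follows from \eqref{eq:const} and \eqref{eq:crit}, with $M(r)=C\beta(\log n)R(r)$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:p2}

Every $f\in\cB_S$ satisfies $\|f-f^*\|_S\le r$ by \eqref{eq:radius}. The Cauchy--Schwarz inequality gives
\[
\Delta_T(f)=E_S[\phi\,\ell_f]\le c_L\beta r=c_0\nu(r)^2,
\]
and then \eqref{eq:radius} gives $\|f-f^*\|_T\le\nu(r)$. These are the two claimed bounds. Apply Lemma~\ref{lem:local} with $I=S$, $a=\sqrt{\log n}$ and $\delta=\nu(r)$. Here $\gamma=\sqrt{n/\log n}\ge1$, so $w\equiv1$ and $\widehat f_w=\widehat f$. Condition \eqref{eq:cond} follows from \eqref{eq:const} and \eqref{eq:crit}, with $M(r)=C\sqrt{\log n}\,R(\nu(r))$.\hfill$\blacksquare$

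\subsection{Proof of Theorem \ref{thm:1}}\label{sec:p1}

By (i) and \eqref{eq:radius}, every $f\in\cB_S$ satisfies
\[
\|f-f^*\|_T\le\sqrt\alpha\,\|f-f^*\|_S\le\sqrt\alpha\,r,\qquad
\Delta_T(f)\le c_L\|f-f^*\|_T\le c_L\sqrt\alpha\,r .
\]
Apply Lemma~\ref{lem:local} with $I=S$, $a=\sqrt{\log n}$ and $\delta=\sqrt\alpha\,r$, so that again $\widehat f_w=\widehat f$. Condition \eqref{eq:cond} follows from \eqref{eq:const} and \eqref{eq:crit}, with $M(r)=C\sqrt{\log n}\,R(\sqrt\alpha\,r)$.\hfill$\blacksquare$

\subsection{Proof of the corollary}\label{sec:pc}

Repeat the proof of Theorem~\ref{thm:3} with $a=\sqrt{\log n}$ and $M(r)=C\beta\sqrt{\log n}\,R(r)$. For a kernel of rank $D$ we have $R(\delta)\le\delta\sqrt{D/n}$. Hence $\delta_n=2c_0^{-1}C\beta\sqrt{D\log n/n}$ satisfies the critical inequality, and $c_0\delta_n^2/4=C^2\beta^2D\log n/(c_0n)$.\hfill$\blacksquare$

\subsection{Discussion on Assumption 2}\label{sec:u}

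For $f\in\cF$ we have $\|f-f^*\|_I\le\sqrt\kappa\,\|f-f^*\|_K\le3\sqrt\kappa$. So \eqref{eq:growth} gives
\[
\Delta_I(f)\ge c_0\min\{1,u/(3\sqrt\kappa)\}\,\|f-f^*\|_I^2\qquad\text{for all }f\in\cF .
\]
With this smaller constant in place of $c_0$, we may take $u=\infty$. All three theorems then hold for every $\lambda>c_0\delta_n^2/4$.

If the local constant is kept, some upper restriction on $\lambda$ is necessary, even for the original bounds in Table~\ref{tab}. Let both input distributions be uniform on $[0,1]$, and let $K\equiv1$, $y\equiv1$ and $u=1/20$. Take the Huber loss
\[
L(y,z)=\begin{cases}(z-y)^2,&|z-y|\le u,\\ 2u|z-y|-u^2,&|z-y|>u.\end{cases}
\]
The assumptions hold with $f^*\equiv1$, $c_0=\alpha=\beta=1$ and $c_L=1/10$. For $\lambda=1/10$, both estimators minimize $L(1,z)+z^2/10$ over constants $z$. They therefore equal $1/2$ and have $\mathcal L^2$-error $1/4$ for every $n$. The smallest solutions $\delta_n$ tend to zero and $r^2=1/5$, so all the $\mathcal L^2$ bounds in Table~\ref{tab} are below $1/4$ for large $n$.

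\end{document}
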